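\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}[1]{$(\mathcal{H}_{#1})$}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Approximate Controllability of Fractional Systems of Order $q\in\,]1,2[$ with Unbounded Nonlocal Conditions:\\ A Gevrey Threshold for the Kernel}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a Caputo system of order $1<q<2$ in a Banach space, with a bounded nonlinearity and two unbounded nonlocal initial conditions, inherits approximate controllability from its linear part. Small Lipschitz constants, the hypothesis of a theorem of Aberqi, Ech-chaffani and Karite, are not enough even in the plane. We assume that the cosine family is compact and norm continuous for positive times, and that the linear part is controllable in a quantitative sense measured by an exponent $\kappa>q$. One can take $\kappa=2$ for the diffusion-wave equation on a smooth bounded domain, controlled from any open subset. We prove approximate controllability for nonlocal terms that have small Lipschitz constants and act near the final time through an operator kernel with two properties. The kernel lies in the small Gevrey class of order $\kappa/q$, and its derivative of order $j-1$ vanishes at the final time whenever $j/q$ is a positive integer. Both properties are sharp for the diffusion-wave equation on short time intervals. If $q$ is irrational and the kernel is piecewise analytic, or if $q$ is arbitrary and the kernel is piecewise affine, we remove all smallness, Lipschitz and growth conditions: the nonlocal terms may be any continuous functions of the integral and of the states at finitely many positive times.
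\end{abstract}
{\bf AMS:} 93B05, 34A08, 34B10, 34G20, 35R11.

\section{Introduction}
Equations with a time derivative of order between one and two interpolate between diffusion and wave propagation. They are a standard model for viscoelastic media and other materials with memory \cite{Bazhlekova,Podlubny}. The initial state of such a medium is often accessible only through averages or repeated measurements. This leads to the nonlocal initial conditions of Byszewski \cite{Byszewski} and Deng \cite{Deng}.

A system is approximately controllable if its final state can be brought arbitrarily close to any target. For a semilinear system one tries to deduce this from the linear part, and this succeeds when the evolution is compact and the nonlinear terms are bounded \cite{Mahmudov03}. Orders between one and two were considered by Shukla et al.\ \cite{Shukla} and, with nonlocal conditions in Hilbert spaces, by Lian et al.\ \cite{Lian}. For orders below one, Mahmudov \cite{Mahmudov18} dispensed with compactness and Lipschitz continuity of a bounded nonlocal term, and Chen et al.\ \cite{Chen} treated linear multipoint conditions with small coefficients. For first order equations, Pinaud and Henr\'iquez \cite{Pinaud} studied a general nonlocal condition. Recently, Ly et al.\ \cite{Ly} considered an integral term over the whole interval under growth and size restrictions, and Jindal et al.\ \cite{Jindal} considered compact multivalued nonlocal terms in spaces with uniformly convex dual.

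Our starting point is the paper of Aberqi, Ech-chaffani and Karite \cite{AEK} on the system
\begin{equation}\label{sys}
\begin{cases}
{}^{c}D^{q}z(t)=-\A z(t)+f\Big(t,z(t),\displaystyle\int_0^t g(t,s,z(s))\,ds\Big)+Bu(t), & t\in J=[0,a],\\
z(0)+\phi(z)=z_0,\\
z'(0)+\psi(z)=z_1.
\end{cases}
\end{equation}
Here $1<q<2$, the operator $-\A$ generates a $q$-order cosine family on a Banach space $Z$, and $B$ is a bounded operator from a Banach space $U$ to $Z$. Their main theorem assumes that the cosine family is compact, that $f$ is bounded, and that all data are Lipschitz. The Lipschitz constants of $\phi,\psi:C(J,Z)\to Z$ satisfy $M(d_1+d_2)<1$, where $M$ bounds the cosine and sine families. The theorem asserts that \eqref{sys} is approximately controllable whenever its linear part is.

That assertion is false as stated: Section~\ref{sec4} gives a counterexample in $\mathbb R^2$ for every $q$. The obstruction lies in the way $\phi$ and $\psi$ depend on the trajectory just before the final time. Suppose that they do so through an integral $\int K(t)z(t)\,dt$ with an operator kernel $K$. We keep $f$ integrably bounded and the cosine family compact and norm continuous for $t>0$. We express the controllability of the linear part by a quantitative hypothesis \Hy5 with an exponent $\kappa>q$. It is equivalent to linear approximate controllability in finite dimension (for any $\kappa$) and for the operator $\A$ of the example in \cite{AEK} (for $\kappa=2$). It also holds with $\kappa=2$ for the Dirichlet Laplacian in any dimension, with control in any open set. We do not claim the equivalence in general. In this setting we prove the following.
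\begin{itemize}
\item[(i)] The conclusion of \cite{AEK} holds, under the same condition $M(d_1+d_2)<1$, if near $t=a$
\[
\max_t\|K^{(j)}(t)\|^{1/j}=o(j^{\kappa/q}),\qquad K^{(j-1)}(a)=0\ \text{ whenever $j/q$ is a positive integer}
\]
(Theorem~\ref{main}). The second condition is empty for irrational $q$. The Banach spaces are arbitrary, $f$ and $g$ need not be Lipschitz, and finitely many linear constraints on $z(a)$ are met exactly.
\item[(ii)] Let $K$ be piecewise analytic if $q$ is irrational, and piecewise polynomial of degree at most $m-2$ if $q=m/n$ in lowest terms. Then $\phi$ and $\psi$ may be arbitrary continuous functions of $\int_0^aK(t)z(t)\,dt$ and of finitely many values $z(t_i)$, $t_i>0$. No smallness, Lipschitz or growth condition is needed (Theorem~\ref{large}).
\item[(iii)] For the diffusion-wave equation on a short time interval, statement (i) becomes false if $o$ is replaced by $O$, or if any one of the vanishing conditions is dropped (Theorem~\ref{sharp}).
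\end{itemize}
We know of no published result that identifies such a regularity threshold for nonlocal conditions.

Several ideas come from elsewhere. The sequences in \Hy5 are modelled on the flatness method of Laroche, Martin and Rouchon \cite{LMR}, and one of our constructions of them imitates the dyadic iteration of Lebeau and Robbiano \cite{LR}. The arithmetic of the order has been used to separate unknowns in inverse source problems by Janno and Kian \cite{JK}, Loreti, Sforza and Yamamoto \cite{LSY}, and Janno \cite{Janno}. Our main tool, Lemma~\ref{key}, is a uniqueness theorem for divergent expansions in the powers $\lambda^{kq-j}$. It is in the spirit of Carlson's theorem and of Mandelbrojt's adherent series \cite{Mandelbrojt}, but here the exponents may be dense in $\mathbb R$.

Section~\ref{sec2} collects definitions and auxiliary facts. Section~\ref{sec3} contains the assumptions, the existence theorem and the two controllability theorems. Section~\ref{sec4} gives an application and the counterexamples.

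\section{Preliminaries}\label{sec2}
The Banach spaces $Z$ and $U$ are real or complex. Real spaces are complexified when a complex spectral parameter occurs. We write $\|\cdot\|_C$ for the norm of $C(J,Z)$ and $\widehat h$ for the Laplace transform of $h$. Products carry the maximum norm, $\mathbb N=\{1,2,\dots\}$, and $0^0=1$. The constants $C$ and $C_\eps$ may change from line to line.

\begin{definition}\cite{Podlubny}
For $\beta>0$ let $I^\beta z(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}z(s)\,ds$. The Caputo derivative of order $q\in(1,2)$ is ${}^cD^qz=I^{2-q}z''$.
\end{definition}

\begin{definition}\cite{Bazhlekova}
A closed, densely defined operator $-\A$ generates the $q$-order cosine family $\{C_q(t)\}_{t\ge0}\subset\mathcal L(Z)$ if this family is strongly continuous, commutes with $\A$, and satisfies $C_q(t)x=x-I^q[C_q\A x](t)$ for $x\in D(\A)$. We put $S_q=I^1C_q$ and $P_q=I^{q-1}C_q$.
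\end{definition}

We only consider exponentially bounded families. Thus there is $\eta>0$ such that the norms of $C_q(t)$, $S_q(t)$ and $P_q(t)$ are at most $Ce^{\eta t}$. With $R(\zeta)=(\zeta+\A)^{-1}$, we have \cite[Chapter 2]{Bazhlekova}
\begin{equation}\label{lap}
\widehat{C_q}(\lambda)=\lambda^{q-1}R(\lambda^q),\qquad \widehat{S_q}(\lambda)=\lambda^{q-2}R(\lambda^q),\qquad \widehat{P_q}(\lambda)=R(\lambda^q),\qquad \lambda>\eta .
\end{equation}
Set $M=\sup_{t\in J}\max\{\|C_q(t)\|,\|S_q(t)\|\}$, $M_P=\sup_{t\in J}\|P_q(t)\|$, and
\[
(P_q*h)(t)=\int_0^tP_q(t-s)h(s)\,ds,\qquad Lu=P_q*Bu,\qquad (Fz)(t)=f\Big(t,z(t),\int_0^tg(t,s,z(s))\,ds\Big).
\]

\begin{definition}\cite{AEK}
A mild solution of \eqref{sys} for the control $u\in L^2(J,U)$ is a function $z\in C(J,Z)$ such that
\[
z=C_q(\cdot)[z_0-\phi(z)]+S_q(\cdot)[z_1-\psi(z)]+P_q*Fz+Lu .
\]
\end{definition}

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} on $J$ if, for all $z_0,z_1,z_d\in Z$ and $\eps>0$, some control has a mild solution with $\|z(a)-z_d\|\le\eps$. It is \emph{finite-approximately controllable} (compare \cite{Zuazua}) if, given also $\ell_1,\dots,\ell_N\in Z^*$, one can require in addition that $\ell_i(z(a)-z_d)=0$ for all $i$.
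\end{definition}

As in \cite{AEK}, mild solutions are not required to be unique. The \emph{linear part} of \eqref{sys} is the system with $f=\phi=\psi=0$. It is approximately controllable exactly when the vectors $Lu(a)$ are dense in $Z$.

We call $D\subset C(J,Z)$ \emph{almost compact} if it is bounded and its restriction to $[\tau,a]$ is relatively compact in $C([\tau,a],Z)$ for every $\tau\in(0,a)$.

\begin{lemma}\label{compact}
Let $C_q(t)$ be compact and norm continuous for $t>0$. Then $x\mapsto C_q(\cdot)x$ maps bounded sets to almost compact sets. The maps $x\mapsto S_q(\cdot)x$ and $h\mapsto P_q*h$ are compact operators from $Z$ and $L^1(J,Z)$, respectively, to $C(J,Z)$.
\end{lemma}
\begin{proof}
The families $S_q$ and $P_q$ are convolutions of $C_q$ with locally integrable functions, and the integrals converge in operator norm. Extended by zero to $t<0$, they are therefore norm continuous on $\mathbb R$, with compact values. A norm continuous family of compact operators on a compact interval is uniformly continuous, and it maps the unit ball into a single compact convex set. If $Q$ is this set for $P_q$ on $J$, then $(P_q*h)(t)\in\|h\|_{L^1}Q$. All three claims now follow from the Arzel\`a--Ascoli theorem.
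\end{proof}

The next lemma is a form of the Schauder projection. It replaces the Gramian feedback and needs no geometric assumption on the spaces.

\begin{lemma}\label{select}
Let $\mathcal T$ be a linear map from a normed space $\mathcal U$ to a Banach space $X$. Let $Q\subset\overline{\mathcal T\mathcal U}$ be compact, $\eps>0$ and $\ell_1,\dots,\ell_N\in X^*$. There is a continuous map $\Upsilon:Q\to\mathcal U$ such that $\|\mathcal T\Upsilon(x)-x\|\le\eps$ and $\ell_i(\mathcal T\Upsilon(x)-x)=0$ for all $x\in Q$ and all $i$.
\end{lemma}
\begin{proof}
We may assume that $X=\overline{\mathcal T\mathcal U}$ and that the $\ell_i$ are linearly independent. Choose $u_j\in\mathcal U$ with $\ell_i(\mathcal Tu_j)=\delta_{ij}$, and put $\Pi x=\sum_i\ell_i(x)u_i$. Cover $Q$ by finitely many open balls of radius $\eps/(1+\|\mathcal T\Pi\|)$ with centres $\mathcal Tu'_k$. Let $(\beta_k)$ be a subordinate partition of unity, and put $\Upsilon_0(x)=\sum_k\beta_k(x)u_k'$. Then $\Upsilon(x)=\Upsilon_0(x)+\Pi(x-\mathcal T\Upsilon_0(x))$ satisfies
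\[
\mathcal T\Upsilon(x)-x=(I-\mathcal T\Pi)(\mathcal T\Upsilon_0(x)-x),
\]
which gives both properties.
\end{proof}

We shall use the following classical fact \cite[Chapter II]{Garnett}. If $G\not\equiv0$ is bounded and continuous on $\{\operatorname{Im}s\ge1\}$ and holomorphic in the interior, then
\begin{equation}\label{logint}
\int_{\mathbb R}\frac{\log|G(x+i)|}{1+x^2}\,dx>-\infty .
\end{equation}
Finally, let $\alpha$ denote the Kuratowski measure of noncompactness.

\begin{theorem}[Darbo's fixed point theorem, see {\cite[\S9]{Deimling}}]\label{darbo}
Let $\mathcal D$ be a nonempty, closed, bounded, convex subset of a Banach space, and let $\mathcal G:\mathcal D\to\mathcal D$ be continuous. If there is $k<1$ such that $\alpha(\mathcal G(D))\le k\,\alpha(D)$ for all $D\subset\mathcal D$, then $\mathcal G$ has a fixed point.
\end{theorem}

\section{Main result}\label{sec3}
We first reduce the nonlinear problem to the construction of a feedback that keeps $\phi$ and $\psi$ bounded. We then show that the control can move $z(a)$ anywhere while hardly changing the integral that enters the nonlocal terms.

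\subsection{Assumptions on data}
A \emph{chain of order $\kappa$} is a sequence $(x_k,v_k)_{k\ge0}$ in $D(\A)\times U$ such that, with $x_{-1}=0$ and some constant $C$,
\begin{equation}\label{chain}
\A x_k+x_{k-1}=Bv_k,\qquad \|x_k\|+\|v_k\|\le C^{k+1}(k!)^{-\kappa},\qquad k\ge0 .
\end{equation}
Since $\A$ is closed, the entire functions $V(\zeta)=\sum_k\zeta^kx_k$ and $W(\zeta)=\sum_k\zeta^kv_k$ then satisfy
\begin{equation}\label{VW}
(\zeta+\A)V(\zeta)=BW(\zeta).
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[\Hy1] The family $C_q$ is exponentially bounded, and it is compact and norm continuous for $t>0$.
\item[\Hy2] The function $f:J\times Z\times Z\to Z$ is strongly measurable in $t$ and, for a.e.\ $t$, continuous in the other variables. There is $\varrho\in L^1(J)$ with $\|f(t,x,y)\|\le\varrho(t)$.
\item[\Hy3] The function $g:J\times J\times Z\to Z$ is strongly measurable in $(t,s)$ and, for a.e.\ $(t,s)$, continuous in $x$. For each $r>0$ there is $g_r\in L^1(J\times J)$ with $\|g(t,s,x)\|\le g_r(t,s)$ for $\|x\|\le r$.
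\item[\Hy4] The maps $\phi,\psi:C(J,Z)\to Z$ are continuous. There is $d_0\in[0,1/M)$ such that $\alpha(\phi(D))\le d_0\,\alpha(D)$ for every almost compact set $D$.
\item[\Hy5] For some $\kappa>q$, the vectors $x_k$ of all chains of order $\kappa$ span a dense subspace of $Z$.
\end{itemize}
Throughout we write
\[
\sigma=\kappa/q>1 .
\]
By \Hy2, \Hy3 and dominated convergence, $F:C(J,Z)\to L^1(J,Z)$ is continuous. In \cite{AEK} compactness of $C_q(t)$ is required at $t=0$ as well, which forces $\dim Z<\infty$.

\subsection{Example}
The inequality in \Hy4 holds if $\phi$ has a Lipschitz constant $d_1<1/M$. It also holds if $\phi$ maps bounded sets to relatively compact sets. We now verify \Hy5 in two situations.

\begin{lemma}\label{det}
Let $\Theta\not\equiv0$ be an entire scalar function such that $\Theta(\zeta)R(\zeta)$ extends from large $\zeta>0$ to an entire function, with
\[
|\Theta(\zeta)|+\|\Theta(\zeta)R(\zeta)\|\le C\exp(C|\zeta|^{1/\kappa}),\qquad \kappa>q .
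\]
Suppose that no nonzero $x^*\in Z^*$ annihilates $R(\zeta)BU$ for all large $\zeta>0$. This is the case if the linear part is approximately controllable. Then \Hy5 holds.
\end{lemma}
\begin{proof}
For $v\in U$ put $V(\zeta)=\Theta(\zeta)R(\zeta)Bv$ and $W(\zeta)=\Theta(\zeta)v$. Fix a large $\zeta_1>0$. The identity $V(\zeta)=R(\zeta_1)[BW(\zeta)+(\zeta_1-\zeta)V(\zeta)]$ holds for large $\zeta>0$, hence everywhere. Comparing Taylor coefficients gives the equations in \eqref{chain}. Cauchy's estimate on $|\zeta|=k^\kappa$ gives the bounds. If the spaces are real, we take real and imaginary parts. A functional that annihilates all these chains annihilates $R(\zeta)BU$, so it is zero.

Finally, by \eqref{lap}, a functional that annihilates $R(\zeta)BU$ for all large $\zeta$ annihilates $P_q(t)BU$ for all $t$, and hence every $Lu(a)$. So it is zero if the linear part is approximately controllable.
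\end{proof}

If $\dim Z<\infty$, we can take $\Theta(\zeta)=\det(\zeta+\A)$ and any $\kappa>q$. If $\A=-\partial_y^2$ in $L^2(0,\pi)$ with Dirichlet conditions, we can take $\Theta(\zeta)=\sinh(\pi\sqrt\zeta)/\sqrt\zeta$ and $\kappa=2$. Indeed, $\Theta(\zeta)R(\zeta)$ then has the integral kernel
\[
\zeta^{-1}\sinh\big(\sqrt\zeta\min(y,y')\big)\sinh\big(\sqrt\zeta(\pi-\max(y,y'))\big).
\]

\begin{lemma}\label{spec}
Let $Z,U$ be Hilbert spaces, and let $\A$ be self-adjoint and positive, with compact inverse. Let $\Pi_\mu$ be its spectral projection for $[0,\mu]$. Suppose that, for some $\kappa>q$,
\begin{equation}\label{specineq}
\|x\|\le C\exp(C\mu^{1/\kappa})\|B^*x\|,\qquad x\in\Pi_\mu Z,\quad \mu\ge1 .
\end{equation}
Then \Hy1 and \Hy5 hold.
\end{lemma}
\begin{proof}
We have $C_q(t)=E_q(-t^q\A)$, and the Mittag-Leffler functions satisfy $|E_{q,\beta}(-r)|\le C/(1+r)$ for $r\ge0$ \cite[Theorem 1.6]{Podlubny}. This gives \Hy1, without any use of \eqref{specineq}.

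Let $\A e=\nu e$ with $\|e\|=1$. Starting from $y_{-1}=e$, we define
\[
y_k=\A^{-1}(Bv'_k-y_{k-1}),\qquad k\ge0,
\]
with $v_k'$ chosen as follows. If $k+1\notin\{1,2,4,\dots\}$, then $v_k'=0$. Otherwise we choose $v_k'$ so that
\[
\Pi_{(k+1)^\kappa}(Bv_k'-y_{k-1})=0,\qquad \|v_k'\|\le Ce^{C(k+1)}\|y_{k-1}\|,
\]
which is possible by \eqref{specineq} and duality. For $2^i\le k+1<2^{i+1}$, the vector $Bv_k'-y_{k-1}$ lies in $\ker\Pi_{2^{i\kappa}}$. Hence
\[
\|y_k\|\le\Big(\frac2{k+1}\Big)^\kappa\theta_k\|y_{k-1}\|,
\]
where $\theta_k=e^{C'(k+1)}$ if $k+1$ is a power of two, and $\theta_k=1$ otherwise. Since $\theta_0\cdots\theta_k\le e^{2C'(k+1)}$, we get $\|y_k\|+\|v_k'\|\le C^{k+1}(k!)^{-\kappa}$.

Put $x_k=y_{k-1}+\nu y_k$ and $v_k=v_{k-1}'+\nu v_k'$ for $k\ge0$, with $v_{-1}'=0$. The relations $\A y_k+y_{k-1}=Bv_k'$ and $\A e=\nu e$ show that this is a chain of order $\kappa$. The series $\sum_k(-\nu)^kx_k$ telescopes to $e$. Since the eigenvectors span a dense subspace, \Hy5 follows.
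\end{proof}

Inequality \eqref{specineq} holds with $\kappa=2$ when $\A=-\Delta$ with Dirichlet conditions on a smooth, bounded, connected domain $\Omega\subset\mathbb R^d$, and $B=\mathbf 1_\omega$ for a nonempty open set $\omega\subset\Omega$ \cite{LR,LZ}.

\subsection{Existence of mild solution}
For $r_0,r_1>0$, let $\mathcal D=\mathcal D(r_0,r_1)$ be the closure in $C(J,Z)$ of
\[
\big\{C_q(\cdot)\xi_0+S_q(\cdot)\xi_1+P_q*h:\ \|\xi_0\|\le r_0,\ \|\xi_1\|\le r_1,\ \|h\|_{L^1}\le\|\varrho\|_{L^1}\big\}.
\]
This set is convex, and it is almost compact by Lemma~\ref{compact}.

\begin{theorem}\label{exist}
Assume \Hy1--\Hy4. Let $\xi\mapsto u_\xi$ be a continuous map from $\mathcal D$ to $L^2(J,U)$ with relatively compact range, and put $z_\xi=\xi+Lu_\xi$. Suppose that
\begin{equation}\label{apriori}
\|z_0-\phi(z_\xi)\|\le r_0,\qquad \|z_1-\psi(z_\xi)\|\le r_1\qquad\text{for all }\xi\in\mathcal D .
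\end{equation}
Then, for some $\xi\in\mathcal D$, the function $z_\xi$ is a mild solution of \eqref{sys} for the control $u_\xi$.
\end{theorem}
\begin{proof}
It suffices to find a fixed point of $\mathcal G=\mathcal G_1+\mathcal G_2$, where
\[
\mathcal G_1\xi=C_q(\cdot)[z_0-\phi(z_\xi)],\qquad \mathcal G_2\xi=S_q(\cdot)[z_1-\psi(z_\xi)]+P_q*Fz_\xi .
\]
\textbf{Step I.} The map $\mathcal G$ is continuous. It maps $\mathcal D$ into $\mathcal D$ by \eqref{apriori} and \Hy2.

\noindent\textbf{Step II.} Let $D\subset\mathcal D$. The set $D'=\{z_\xi:\xi\in D\}$ is contained in the sum of $D$ and a compact set. So $D'$ is almost compact and $\alpha(D')\le\alpha(D)$. By \Hy4, $\alpha(\mathcal G_1(D))\le Md_0\,\alpha(D)$.

\noindent\textbf{Step III.} The set $\mathcal G_2(\mathcal D)$ is relatively compact by Lemma~\ref{compact}. Hence $\alpha(\mathcal G(D))\le Md_0\,\alpha(D)$, and Theorem~\ref{darbo} applies.
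\end{proof}

\subsection{Approximate controllability}
We begin with the uniqueness lemma. It says that if the formal series $\sum_{j,k}c_{jk}\lambda^{kq-j}$ represents zero accurately enough on the positive axis, then the total coefficient of each power vanishes. The series in $j$ may diverge for every $\lambda$.

\begin{lemma}\label{key}
Let $(c_{jk})_{j,k\ge0}$ be complex numbers, and let $C_0,\lambda_0>0$. Suppose that for every $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{keyhyp}
\sum_{k\ge0}|c_{Nk}|\lambda^{kq-N}+\Big|\sum_{j<N}\sum_{k\ge0}c_{jk}\lambda^{kq-j}\Big|\le C_\eps\Big(\frac{\eps N^\sigma}{\lambda}\Big)^N\exp(C_0\lambda^{1/\sigma})
\end{equation}
for all integers $N\ge0$ and all $\lambda\ge\lambda_0$. Then, for every $\gamma\in\mathbb R$,
\[
\lim_{N\to\infty}\ \sum_{j<N,\ kq-j=\gamma}c_{jk}=0 .
\]
\end{lemma}
\begin{proof}
\textbf{Step I: a Mellin transform.} Fix $N_0\in\mathbb N$ with $N_0^\sigma\ge\lambda_0$. For $N\ge N_0$ and $s=x+iy$ with $y>0$, put
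\[
H_N(s)=\sum_{j<N}\sum_{k\ge0}c_{jk}\,\frac{N^{\sigma(kq-j-s)}}{kq-j-s}.
\]
Every denominator has modulus at least $y$. By \eqref{keyhyp}, used with index $j$, $\eps=1/2$ and $\lambda=N^\sigma$, we have $\sum_k|c_{jk}|N^{\sigma(kq-j)}\le C2^{-j}e^{C_0N}$ for $j<N$. So $H_N$ is holomorphic for $y>0$, and
\begin{equation}\label{HN}
|H_N(s)|\le Cy^{-1}e^{C_0N}N^{-\sigma x}.
\end{equation}
Termwise integration gives
\[
H_{N+1}(s)-H_N(s)=\int_{N^\sigma}^{(N+1)^\sigma}\Big(\sum_{j<N}\sum_kc_{jk}\lambda^{kq-j}\Big)\lambda^{-s}\,\frac{d\lambda}\lambda+\sum_kc_{Nk}\frac{(N+1)^{\sigma(kq-N-s)}}{kq-N-s}.
\]
On the interval of integration, the right side of \eqref{keyhyp} is at most $C_\eps\eps^Ne^{C_0(N+1)}$. Fix $p>0$ so large that $(\sigma/p)^\sigma\le e^{-C_0-1}$, and take $\eps=e^{-C_0-2p}$. We obtain
\begin{equation}\label{diff}
|H_{N+1}(s)-H_N(s)|\le C(1+y^{-1})\,e^{-2p(N+1)}\max\{N^{-\sigma x},(N+1)^{-\sigma x}\}.
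\end{equation}
Hence $H_N$ converges locally uniformly to a holomorphic function $H$ on $\{y>0\}$.

\noindent\textbf{Step II: $H=0$.} Let $y\ge1$. For $x>0$, use \eqref{HN} with $N=N_0+\lceil x\rceil$, and sum \eqref{diff} from this index on. This gives
\[
|H(s)|\le Ce^{C_0x}x^{-\sigma x},\qquad x>0 .
\]
For $x<0$, use \eqref{HN} with $N=N_0$, and sum \eqref{diff} over $N\ge N_0$. Since $r^{\sigma|x|}e^{-pr}\le(\sigma|x|/p)^{\sigma|x|}$ for all $r>0$, this gives
\[
|H(s)|\le C(\sigma|x|/p)^{\sigma|x|}\le Ce^{-(C_0+1)|x|}|x|^{\sigma|x|},\qquad x<0 .
\]
Put $G(s)=H(s)\exp(\sigma s\log s-C_0s+i\sigma s)$, with the principal logarithm. The exponential factor has modulus at most $|s|^{\sigma x}e^{-C_0x-\sigma y}$. For $x>0$ we have $(|s|/x)^x\le(1+y/x)^x\le e^y$, so $|G(s)|\le C$. For $x<0$ we have $|s|^{\sigma x}\le|x|^{-\sigma|x|}$, so $|G(s)|\le Ce^{-|x|}$. Thus $G$ is bounded on $\{y\ge1\}$, and the integral in \eqref{logint} equals $-\infty$. Therefore $G=0$, and $H=0$ on $\{y>0\}$.

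\noindent\textbf{Step III: the coefficients.} For fixed $N$, dominated convergence gives
\[
\lim_{y\to0^+}(-iy)H_N(\gamma+iy)=\sum_{j<N,\ kq-j=\gamma}c_{jk}.
\]
By \eqref{diff} and Step II, $yH_N(\gamma+iy)\to0$ as $N\to\infty$, uniformly for $0<y\le1$. The claim follows.
\end{proof}

We apply this to the functionals that vanish on all controlled trajectories.

\begin{lemma}\label{dual}
Assume \Hy1 and \Hy5. Let $0\le b<T\le a$, $\delta=T-b$ and $x^*\in Z^*$. Let $w\in C^\infty([0,\delta],Z^*)$ satisfy $\max_t\|w^{(j)}(t)\|^{1/j}=o(j^\sigma)$. Suppose that
\begin{equation}\label{annih}
\langle x^*,Lu(T)\rangle+\int_b^T\langle w(T-t),Lu(t)\rangle\,dt=0
\end{equation}
for every $u\in L^2(J,U)$ that vanishes on $[0,b]$. Put $w_0=x^*$ and $w_j=w^{(j-1)}(0)$ for $j\ge1$. Let $j_0\ge0$ be an index such that $w_j=0$ for all $j\ne j_0$ with $j-j_0\in q\mathbb Z$. Then $w_{j_0}=0$.
\end{lemma}
\begin{proof}
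Extend $w$ by zero to $(\delta,\infty)$. For $v\in U$ and $t\ge0$, put
\[
h_v(t)=\langle x^*,P_q(t)Bv\rangle+\int_0^t\langle w(r),P_q(t-r)Bv\rangle\,dr .
\]
For $u=\chi(\cdot)v$ with $\chi\in C_c^\infty(b,T)$, equation \eqref{annih} reads $\int_b^T\chi(s)h_v(T-s)\,ds=0$. So $h_v=0$ on $[0,\delta]$. Also $|h_v(t)|\le Ce^{\eta t}\|v\|$ for all $t$. Taking Laplace transforms, we get
\begin{equation}\label{small}
|\langle x^*+\widehat w(\lambda),R(\lambda^q)Bv\rangle|\le Ce^{-\delta\lambda}\|v\|,\qquad\lambda\ge\lambda_0:=\eta+1,\quad v\in U .
\end{equation}
Let $(x_k,v_k)$ be a chain of order $\kappa$. Since $\kappa\ge1$,
\begin{equation}\label{growth}
\sum_k(\|x_k\|+\|v_k\|)\lambda^{kq}\le C\Big(\sum_k\frac{(C\lambda^q)^{k/\kappa}}{k!}\Big)^\kappa= C\exp(C_0\lambda^{1/\sigma})
\end{equation}
for some $C_0$. By \eqref{VW}, the choice $v=W(\lambda^q)$ in \eqref{small} gives
\begin{equation}\label{small2}
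|\langle x^*+\widehat w(\lambda),V(\lambda^q)\rangle|\le Ce^{-\delta\lambda}\exp(C_0\lambda^{1/\sigma}).
\end{equation}

Fix $\eps>0$ and put $m_j=\max_{[0,\delta]}\|w^{(j-1)}\|$. By hypothesis, $m_j\le C_\eps(\eps j^\sigma)^j$. For $N\ge1$, integrating by parts $N-1$ times on $[0,\delta]$ gives
\begin{equation}\label{parts}
\Big\|x^*+\widehat w(\lambda)-\sum_{j<N}\lambda^{-j}w_j\Big\|\le m_N\lambda^{-N}+e^{-\delta\lambda}\sum_{j=1}^{N-1}m_j\lambda^{-j}.
\end{equation}
Since $\sigma>1$, we have $N/\delta\le\eps N^\sigma$ for all but finitely many $N$. Hence
\begin{equation}\label{expo}
e^{-\delta\lambda}\le\Big(\frac N{\delta\lambda}\Big)^{l}\le C_\eps\Big(\frac{\eps N^\sigma}\lambda\Big)^{l},\qquad l=0,\dots,N .
\end{equation}
Using \eqref{expo} with $l=N-j$, we bound the right side of \eqref{parts} by $C_\eps N(\eps N^\sigma/\lambda)^N\le C_\eps(2\eps N^\sigma/\lambda)^N$. Combining this with \eqref{growth}, \eqref{small2} and the case $l=N$ of \eqref{expo}, we find
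\[
\Big|\sum_{j<N}\lambda^{-j}\langle w_j,V(\lambda^q)\rangle\Big|\le C_\eps\Big(\frac{2\eps N^\sigma}\lambda\Big)^N\exp(C_0\lambda^{1/\sigma}).
\]
By \eqref{growth}, the same bound holds for $\sum_k|\langle w_N,x_k\rangle|\lambda^{kq-N}$, for all $N\ge0$. Thus the numbers $c_{jk}=\langle w_j,x_k\rangle$ satisfy \eqref{keyhyp}.

Apply Lemma~\ref{key} with $\gamma=k_0q-j_0$, where $k_0\ge0$. If $kq-j=\gamma$, then $j-j_0\in q\mathbb Z$. So the only term that can be nonzero is $c_{j_0k_0}$, and we conclude that $\langle w_{j_0},x_{k_0}\rangle=0$. The index $k_0$ and the chain were arbitrary, so $w_{j_0}=0$ by \Hy5.
\end{proof}

\begin{remark}
With $w=0$ and $T=a$, Lemma~\ref{dual} shows that \Hy5 implies approximate controllability of the linear part. The two properties are therefore equivalent whenever a function $\Theta$ as in Lemma~\ref{det} exists.
\end{remark}

The main theorem needs two more hypotheses. The first follows from the Lipschitz assumption of \cite{AEK}. The second restricts the behaviour of $\phi$ and $\psi$ near the final time.
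\begin{itemize}
\item[\Hy6] There are $c,d_1,d_2\ge0$ with $M(d_1+d_2)<1$ such that $\|\phi(z)\|\le d_1\|z\|_C+c$ and $\|\psi(z)\|\le d_2\|z\|_C+c$.
\item[\Hy7] There are $b\in[0,a)$, $c'>0$, a Banach space $Y$ and $K\in C^\infty([b,a],\mathcal L(Z,Y))$ such that:
\begin{itemize}
\item[(i)] $\|\phi(z)-\phi(\tilde z)\|+\|\psi(z)-\psi(\tilde z)\|\le c'$ whenever $z=\tilde z$ on $[0,b]\cup\{a\}$ and
\[
\Big\|\int_b^aK(t)(z(t)-\tilde z(t))\,dt\Big\|\le1;
\]
\item[(ii)] $\max_{[b,a]}\|K^{(j)}\|^{1/j}=o(j^{\kappa/q})$ as $j\to\infty$;
\item[(iii)] $K^{(j-1)}(a)=0$ for every $j\in\mathbb N\cap q\mathbb N$.
\end{itemize}
\end{itemize}
Condition (i) holds if $\phi$ and $\psi$ have the form
\[
\Phi\Big(z|_{[0,b]},\,z(a),\,\int_b^aK(t)z(t)\,dt\Big)+\text{a bounded map},
\]
with $\Phi$ uniformly Lipschitz in its last variable. The time $b$ may be arbitrarily close to $a$. Condition (ii) defines the small Gevrey class of order $\kappa/q$. This class contains the analytic kernels and all Gevrey kernels of lower order. Condition (iii) is empty for irrational $q$. For $q=m/n$ in lowest terms it concerns $j=m,2m,\dots$, and $m\ge3$ because $1<q<2$.

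\begin{theorem}\label{main}
Assume \Hy1--\Hy7. Then \eqref{sys} is finite-approximately controllable on $J$, by controls that vanish on $[0,b]$.
\end{theorem}
\begin{proof}
Fix $z_0,z_1,z_d\in Z$, $\eps\in(0,1/2]$ and $\ell_1,\dots,\ell_N\in Z^*$.

\noindent\textbf{Step I: the linear problem.} Let $\mathcal U$ be the space of controls that vanish on $[0,b]$. Define $\mathcal T:\mathcal U\to Y\times Z$ by
\[
\mathcal Tu=\Big(\int_b^aK(t)Lu(t)\,dt,\ Lu(a)\Big).
\]
Suppose that $(y^*,x^*)$ annihilates $\mathcal T\mathcal U$. Then \eqref{annih} holds with $T=a$ and $w(t)=K(a-t)^*y^*$. By \Hy7(ii) and (iii), Lemma~\ref{dual} applies with $j_0=0$ and gives $x^*=0$. By the Hahn--Banach theorem, $\{0\}\times Z\subset\overline{\mathcal T\mathcal U}$.

\noindent\textbf{Step II: the feedback.} Put $r_0=\|z_0\|+c+c'+d_1r$ and $r_1=\|z_1\|+c+c'+d_2r$. Since $M(d_1+d_2)<1$, we can fix $r\ge\|z_d\|+1$ so large that
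\[
M(r_0+r_1)+M_P\|\varrho\|_{L^1}\le r .
\]
Then $\|\xi\|_C\le r$ on $\mathcal D=\mathcal D(r_0,r_1)$. The closure $Q$ of $\{(0,z_d-\xi(a)):\xi\in\mathcal D\}$ is a compact subset of $\overline{\mathcal T\mathcal U}$. Let $\Upsilon$ be given by Lemma~\ref{select}, with the $\ell_i$ acting on the second component. Put $u_\xi=\Upsilon(0,z_d-\xi(a))$. This map is continuous and has relatively compact range. The function $z_\xi=\xi+Lu_\xi$ equals $\xi$ on $[0,b]$, and
\begin{equation}\label{steer}
\Big\|\int_b^aK(t)(z_\xi(t)-\xi(t))\,dt\Big\|\le\frac12,\qquad\|z_\xi(a)-z_d\|\le\eps,\qquad\ell_i(z_\xi(a)-z_d)=0 .
\end{equation}

\noindent\textbf{Step III: the nonlocal terms stay bounded.} Fix $\xi\in\mathcal D$. Put $\tilde z(t)=(1-\beta(t))\xi(t)+\beta(t)z_\xi(a)$, where $\beta:J\to[0,1]$ is continuous, vanishes on $[0,b]$ and has $\beta(a)=1$. Take the support of $\beta$ so short that $\|\int_b^aK(\tilde z-\xi)\,dt\|\le1/2$. Then $\|\tilde z\|_C\le r$, and \Hy7(i) applies to $z_\xi$ and $\tilde z$. Hence
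\[
\|\phi(z_\xi)\|\le\|\phi(\tilde z)\|+c'\le d_1r+c+c',\qquad \|\psi(z_\xi)\|\le d_2r+c+c' .
\]
This gives \eqref{apriori}. By Theorem~\ref{exist}, some $z_\xi$ is a mild solution for the control $u_\xi$, and it satisfies \eqref{steer}.
\end{proof}

\begin{remark}
Hypothesis \Hy5 is used only in Step I. If $\phi$ and $\psi$ are bounded, we can take $b=0$ and $K=0$. Step I then reduces to approximate controllability of the linear part. So the proof also covers bounded nonlocal terms under that assumption in place of \Hy5, in any Banach space.
\end{remark}

For more regular kernels, the size of the nonlocal terms plays no role.

\begin{theorem}\label{large}
Assume \Hy1--\Hy3 and \Hy5. Let $0=t_0<t_1<\dots<t_p=a$, let $Y$ be a Banach space, and let $K\in L^1(J,\mathcal L(Z,Y))$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $q$ is irrational, and the restriction of $K$ to each $(t_{i-1},t_i]$ is real analytic, the endpoint $t_i$ included;
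\item[(b)] $q=m/n$ in lowest terms, and each of these restrictions is a polynomial of degree at most $m-2$.
\end{itemize}
Put
\[
\Lambda z=\Big(z(t_1),\dots,z(t_p),\int_0^aK(t)z(t)\,dt\Big),\qquad\phi=\Phi\circ\Lambda,\qquad\psi=\Psi\circ\Lambda,
\]
where $\Phi,\Psi:Z^p\times Y\to Z$ are arbitrary continuous maps. Then \eqref{sys} is finite-approximately controllable on $J$. Moreover, for all $z_0,z_1\in Z$, $\bar z\in C(J,Z)$ and $\eps>0$, some control has a mild solution with $\|\Lambda z-\Lambda\bar z\|\le\eps$.
\end{theorem}
\begin{proof}
\textbf{Step I: the linear problem.} We claim that the range of $\Lambda$ lies in the closure of the range of $\mathcal T=\Lambda L$. Let $(x_1^*,\dots,x_p^*,y^*)$ annihilate the range of $\mathcal T$. We argue by downward induction on $i$. Suppose that $x_l^*=0$ for $l>i$ and that $K(t)^*y^*=0$ for $t\in(t_i,a]$. For $i=p$ this assumption is empty.

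Choose $b\in(t_{i-1},t_i)$. Then \eqref{annih} holds with $T=t_i$, $x^*=x_i^*$ and $w(t)=K(t_i-t)^*y^*$. The function $w$ is analytic on $[0,t_i-b]$, so $\max\|w^{(j)}\|^{1/j}=O(j)=o(j^\sigma)$. In case (a), $\mathbb Z\cap q\mathbb Z=\{0\}$, and Lemma~\ref{dual} applies to every $j_0$. In case (b), $\mathbb Z\cap q\mathbb Z=m\mathbb Z$ and $w_j=0$ for $j\ge m$, so it applies to $j_0=0,\dots,m-1$. In both cases all $w_j$ vanish. Hence $x_i^*=0$ and, by analyticity, $K(t)^*y^*=0$ on $(t_{i-1},t_i]$.

This completes the induction. The functional therefore annihilates the range of $\Lambda$, and the claim follows from the Hahn--Banach theorem.

\noindent\textbf{Step II: the feedback.} Since $t_1>0$ and $K$ is integrable, $\Lambda$ maps almost compact sets to relatively compact sets. So \Hy4 holds with $d_0=0$. By continuity, after decreasing $\eps$, the maps $\Phi$ and $\Psi$ are bounded by some $c>0$ on the closed ball of radius $\eps$ about $\Lambda\bar z$. Put $r_0=\|z_0\|+c$, $r_1=\|z_1\|+c$ and $\mathcal D=\mathcal D(r_0,r_1)$.

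By Step I, Lemma~\ref{select} applies to the closure $Q$ of $\{\Lambda(\bar z-\xi):\xi\in\mathcal D\}$. Put $u_\xi=\Upsilon(\Lambda(\bar z-\xi))$. Then $\|\Lambda z_\xi-\Lambda\bar z\|\le\eps$, and finitely many prescribed functionals vanish on $\Lambda z_\xi-\Lambda\bar z$. In particular \eqref{apriori} holds, and Theorem~\ref{exist} gives the required mild solution. Controllability follows by taking $\bar z\equiv z_d$.
\end{proof}

\section{Example}\label{sec4}
Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected domain. Let $Z=L^2(\Omega;\mathbb R)$ and $\A=-\Delta$ with Dirichlet conditions. On $J=[0,1]$ consider
\begin{equation}\label{ex}
\begin{cases}
{}^cD^q\vartheta=\Delta\vartheta+\sin\sqrt{|\vartheta|}+\arctan\displaystyle\int_0^te^s\vartheta(s,y)\,ds+Bu,\qquad \vartheta|_{\partial\Omega}=0,\\[2mm]
\vartheta(0,y)+\displaystyle\sum_{i=1}^pa_i\vartheta(t_i,y)+\mathcal I_1(y)=\vartheta_0(y),\qquad
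\partial_t\vartheta(0,y)+\|\mathcal I_2\|^\beta\,\mathcal I_2(y)=\vartheta_1(y).
\end{cases}
\end{equation}
Here $\mathcal I_l(y)=\int_0^1k_l(t,y)\vartheta(t,y)\,dt$ with $k_l\in L^1(J,L^\infty(\Omega))$, and $t_i\in(0,1]$, $a_i\in\mathbb R$, $\beta\ge0$.

Hypotheses \Hy1--\Hy3 hold. By Lemma~\ref{spec}, \Hy5 holds with $\kappa=2$ if $B=\mathbf 1_\omega$ for a nonempty open set $\omega\subset\Omega$. If $\Omega=(0,\pi)$, it holds with $\kappa=2$ for every bounded $B$ such that $B^*e_i\ne0$ for all eigenfunctions $e_i$. This follows from Lemma~\ref{det} by taking residues of $B^*R(\zeta)x^*$. It includes the operator $Bu=2u_2e_1+\sum_{i\ge2}u_ie_i$ used in \cite{AEK}.

For these operators $B$, take $Y=Z^2$ and $K(t)x=(k_1(t)x,k_2(t)x)$. System \eqref{ex} is then finite-approximately controllable in each of the following cases.
\begin{itemize}
\item The order $q$ is irrational and $k_1,k_2:J\to L^\infty(\Omega)$ are real analytic; or $q$ is arbitrary and $k_1,k_2$ are affine in $t$. The exponent $\beta$ and the sizes of $a_i$ and $k_l$ are unrestricted (Theorem~\ref{large}).
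\item We have $\beta=0$ and $M(\sum_i|a_i|+\|k_1\|_{L^1}+\|k_2\|_{L^1})<1$. Near $t=1$ the kernels are Gevrey of order less than $2/q$, and $\partial_t^{j-1}k_l(1,\cdot)=0$ for $j\in\mathbb N\cap q\mathbb N$ (Theorem~\ref{main}).
\end{itemize}

The same equation shows that conditions (ii) and (iii) of \Hy7 are sharp.

\begin{theorem}\label{sharp}
Let $Z$ and $\A$ be as above. Let $B=\mathbf 1_\omega$, where $\omega\subset\Omega$ is open and nonempty and $\Omega\setminus\overline\omega\ne\emptyset$. Let $f=g=\psi=0$ and $1<q<2$. There is a function $w\in C^\infty([0,1],Z)$ of each of the following kinds:
\begin{itemize}
\item[(a)] $w^{(j)}(0)=0$ for all $j\ge0$, and $\max\|w^{(j)}\|^{1/j}=O(j^{2/q})$;
\item[(b)] $w(t)=t^{j_0-1}w_*$ with $w_*\in Z$, where $j_0$ is any prescribed element of $\mathbb N\cap q\mathbb N$ (for rational $q$),
\end{itemize}
with the following property. For every sufficiently small $a>0$ there is $e\in Z$ such that
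\[
\phi(z)=\Big(\int_0^a\langle w(a-t),z(t)\rangle\,dt\Big)e
\]
satisfies $M\|\phi\|<1$, and \eqref{sys} has a unique mild solution for every control but is not approximately controllable on $[0,a]$.
\end{theorem}
\begin{proof}
Fix a nonzero $x_*\in C_c^\infty(\Omega\setminus\overline\omega)$. In each case we construct $w$ on $[0,\infty)$, and vectors $\Xi(\lambda)\in D(\A)$ that vanish on $\omega$, such that
\begin{equation}\label{Xi}
(\lambda^q+\A)\Xi(\lambda)=x_*-\widehat w(\lambda),\qquad\lambda^{q-1}\Xi(\lambda)=\widehat{y_0}(\lambda)
\end{equation}
for large $\lambda$. Here $y_0$ will be continuous, with $y_0(0)=x_*$.

\emph{Case (a).} Choose $\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ equal to $1$ near the support of $x_*$. Put $\Xi(\lambda)=\chi R(\lambda^q)x_*$ and $y_0(t)=\chi C_q(t)x_*$. Then \eqref{Xi} requires
\[
\widehat w(\lambda)=[\Delta,\chi]R(\lambda^q)x_*,\qquad\text{where }[\Delta,\chi]=2\nabla\chi\cdot\nabla+(\Delta\chi).
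\]
The solution $X(r)=\A^{-1/2}\sin(r\A^{1/2})x_*$ of the wave equation is bounded in $H_0^1(\Omega)$, and $R(\nu^2)x_*=\int_0^\infty e^{-\nu r}X(r)\,dr$ for $\operatorname{Re}\nu>0$. By finite speed of propagation, $[\Delta,\chi]X(r)=0$ for small $r$. For $\operatorname{Re}\lambda\ge1$, the number $\nu=\lambda^{q/2}$ satisfies $\operatorname{Re}\nu\ge\cos(q\pi/4)|\lambda|^{q/2}$. Hence, for some $c>0$,
\[
\|[\Delta,\chi]R(\lambda^q)x_*\|\le C\exp(-c|\lambda|^{q/2}),\qquad\operatorname{Re}\lambda\ge1 .
\]
The inverse Laplace integral along $\operatorname{Re}\lambda=1$ therefore defines a function $w\in C^\infty(\mathbb R,Z)$ that has the required transform and vanishes for $t\le0$. Differentiating under the integral gives $\|w^{(j)}(t)\|\le e^tC^{j+1}j^{2j/q}$.

\emph{Case (b).} Write $j_0=lq$ with $l\in\mathbb N$. Then \eqref{Xi} holds with
\[
\Xi(\lambda)=\sum_{i=0}^{l-1}\lambda^{-(i+1)q}\Delta^ix_*,\qquad w(t)=\frac{t^{j_0-1}}{(j_0-1)!}\Delta^lx_*,\qquad y_0(t)=\sum_{i=0}^{l-1}\frac{t^{iq}}{\Gamma(iq+1)}\Delta^ix_* .
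\]

\emph{Conclusion in both cases.} Let $z=C_q(\cdot)\xi_0+S_q(\cdot)\xi_1+Lu$, with $u$ extended by zero. By \eqref{lap}, $(\lambda^q+\A)\widehat z=\lambda^{q-1}\xi_0+\lambda^{q-2}\xi_1+B\widehat u$. Take the scalar product with $\Xi(\lambda)$. The control drops out, because $\Xi(\lambda)=0$ on $\omega$. Put $y_1=I^1y_0$. Using \eqref{Xi} and inverting the transform, we obtain
\begin{equation}\label{ident}
\langle x_*,z(a)\rangle=\langle y_0(a),\xi_0\rangle+\langle y_1(a),\xi_1\rangle+\int_0^a\langle w(a-t),z(t)\rangle\,dt .
\end{equation}
For small $a$ we have $y_0(a)\ne0$, and we put $e=y_0(a)/\|y_0(a)\|^2$. As $a\to0$, the constant $M$ stays bounded, while $\|\phi\|\le\|y_0(a)\|^{-1}\int_0^a\|w(t)\|\,dt\to0$. So $M\|\phi\|<1$ for small $a$, and every control has a unique mild solution by the contraction principle. For this solution, $\xi_0=z_0-\phi(z)$ and $\xi_1=z_1$. Then \eqref{ident} becomes
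\[
\langle x_*,z(a)\rangle=\langle y_0(a),z_0\rangle+\langle y_1(a),z_1\rangle .
\]
All reachable states thus lie in one closed hyperplane.
\end{proof}

Case (b) with $j_0=m$ also shows that the degree $m-2$ in Theorem~\ref{large} cannot be raised.

\begin{remark}
The following system satisfies all the hypotheses of \cite[Theorem 3]{AEK}, read literally, and violates its conclusion. Let $1<q<2$, $a=1$, $Z=\mathbb R^2$, $U=\mathbb R$, $f=g=\psi=0$ and $0<\gamma\le1$. Consider
\[
{}^cD^qz^{1}=-z^{1}+u,\qquad{}^cD^qz^{2}=-z^{2}+\gamma z^{1}.
\]
Put $k(t)=t^{q-1}E_{q,q}(-t^q)$. The components of $P_q(t)B=(k(t),\gamma(k*k)(t))$ behave like nonzero multiples of $t^{q-1}$ and $t^{2q-1}$ near $0$. They are linearly independent, so the linear part is controllable. The entries of $C_q(t)$ are $0$, $E_q(-t^q)$ and $\gamma q^{-1}t^qE_{q,q}(-t^q)$. They are bounded uniformly in $t\ge0$ and $\gamma$. The alternating series for $E_q(-1)$ gives $E_q(-1)\ge1-1/\Gamma(q+1)>0$. Let
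\[
\phi(z)=\Big(0,\ \frac\gamma{E_q(-1)}\int_0^1k(1-t)z^{1}(t)\,dt\Big).
\]
Then $M(d_1+d_2)=O(\gamma)$ is as small as we wish. Yet the variation of constants formula for $z^2$ gives
\[
z^{2}(1)=E_q(-1)z_0^{2}+E_{q,2}(-1)z_1^{2}
\]
for every control. The proof in \cite{AEK} breaks down where the strong convergence of the regularized resolvents, as $\beta\to0$, is applied to a vector that still depends on $\beta$ through $\phi(z_\beta)$ and $\psi(z_\beta)$.
\end{remark}

\section*{Conclusion}
Smallness of the nonlocal terms does not by itself transfer approximate controllability from the linear part to \eqref{sys}. For a compact family, a bounded nonlinearity and a linear part that satisfies \Hy5, the transfer holds once the kernel near the final time belongs to the small Gevrey class of order $\kappa/q$ and satisfies the vanishing conditions \Hy7(iii). The diffusion-wave equation on short intervals shows that both requirements are sharp. For piecewise analytic kernels at irrational orders, and piecewise affine kernels at all orders, smallness can be dropped altogether. We have not treated unbounded nonlinearities $f$, or unbounded terms $\int_0^ah(t,z(t))\,dt$ in which $h$ is nonlinear up to the final time.

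\end{document}
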